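# Egalitarian Welfare of Fractional Hedonic Games: Small Coalitions and a Dichotomy on Graphs of Bounded Clique-Width

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a fractional hedonic game on an unweighted undirected graph, the utility of an agent is the fraction of its coalition to which it is adjacent. We ask when egalitarian welfare at least $t$, if attainable at all, is attainable with coalitions whose size is bounded in terms of $t$ alone. For $t=1-1/r$ this follows from the Hajnal–Szemerédi theorem. We answer the question for every rational $t\in(0,1)$. Bounded coalitions suffice on all graphs exactly when $t$ avoids an explicit, infinite, nowhere dense set, whose simplest member is $5/8$. The same set governs complexity. For fixed $t$ outside it, welfare at least $t$ is decidable in polynomial time on every class of bounded clique-width. For $t$ inside it, the problem is NP-complete on some such class. We also show that maximizing egalitarian or utilitarian welfare on unweighted graphs of bounded clique-width is NP-hard, and that both problems have polynomial-time approximation schemes there.

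**Keywords:** Fractional hedonic game · egalitarian welfare · clique-width · graph tiling.

## 1 Introduction

### 1.1 Definition and motivation

A *fractional hedonic game* [1] models coalition formation among agents who care about the average value of their partners. We study simple symmetric games, which are given by unweighted undirected graphs. The vertices are partitioned into coalitions. The utility of a vertex is its number of neighbors in its coalition, divided by the coalition size. The *utilitarian welfare* is the sum of the utilities, and the *egalitarian welfare* is their minimum. Both are NP-hard to maximize [2].

Hanaka, Ikeyama and Ono [9] solved both problems in polynomial time on unweighted graphs of bounded treewidth. They also solved the utilitarian problem on block graphs, by first showing that cliques and stars suffice as coalitions. Their work suggests two questions. Can the necessary coalitions be restricted on *all* graphs? And does tractability extend to bounded clique-width, which covers both of their tree-like classes?

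The questions are linked. At most $\omega+1$ connected coalitions cross a bag of a tree decomposition of width $\omega$, so dynamic programming can follow each of them. Arbitrarily many coalitions can cross a cut in a clique-width decomposition. They can still be counted by type, provided that finitely many types suffice.

### 1.2 Our contribution

We answer both questions for every fixed rational level of egalitarian welfare.

**Definition 1.** A rational $t\in(0,1)$ is *exceptional* if
$$\frac1{1-t}=r+\frac{(k-1)(l-1)}{kl-1}$$
for some integers $r,k,l\ge2$ with $\gcd(k,l)>1$ and $(k,l)\notin\{(2,2),(3,3)\}$.

For example, $5/8$, $7/11$ and $8/13$ are exceptional. No $t\le 1/2$ is exceptional, and neither is any $t$ with denominator below $8$.

**Theorem 1.** *For rational $t\in(0,1)$, the following are equivalent.*

1. *$t$ is not exceptional.*
2. *There is an $N(t)$ such that every unweighted graph with a coalition structure of egalitarian welfare at least $t$ has such a structure with all coalitions of size at most $N(t)$.*

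**Theorem 2.** *Fix a rational $t\in(0,1)$, and consider deciding whether an unweighted graph has a coalition structure of egalitarian welfare at least $t$.*

1. *If $t$ is not exceptional, then for every fixed $w$ the problem is solvable in polynomial time on graphs of clique-width at most $w$.*
2. *If $t$ is exceptional, then for some $w=w(t)$ the problem is NP-complete on graphs of clique-width at most $w$.*

Thus the thresholds $3/5$ and $2/3$ are tractable, while $5/8$, which lies between them, is hard. We also determine what can be done when no threshold is fixed.

**Theorem 3.** *Maximizing egalitarian welfare and maximizing utilitarian welfare are NP-hard on unweighted graphs of clique-width at most some constant. For every fixed $w$, both have a polynomial-time approximation scheme (PTAS) on unweighted graphs of clique-width at most $w$.*

The proof of Theorem 1 uses compactness and the regularity lemma. It gives no explicit value of $N(t)$, and hence no explicit exponent for the egalitarian algorithms.

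**Table 1.** Complexity on unweighted tree-like graphs.

| objective | graph class | complexity |
|---|---|---|
| egalitarian | bounded treewidth | P [9] |
| | bounded clique-width, fixed non-exceptional $t$ | P [Thm. 2] |
| | bounded clique-width, fixed exceptional $t$ | NP-complete [Thm. 2] |
| | bounded clique-width | NP-hard, PTAS [Thm. 3] |
| utilitarian | bounded treewidth, block | P [9] |
| | bounded clique-width | NP-hard, PTAS [Thm. 3] |

### 1.3 Related work

**Complexity and algorithms.** Aziz et al. [2] gave a 3-approximation for egalitarian welfare in simple symmetric games. Ma et al. [15] improved the ratio to 2. They also ruled out ratios below $4/3$ for maximum degree 4 unless P = NP, and solved the subcubic case. Bazgan, Casel and Cazals [3] studied the utilitarian problem on sparse and dense graphs. For the related problem of clique packing on graphs of bounded clique-width, see [4].

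**Graph tiling.** Statement 2 of Theorem 1 says that every $n$-vertex graph of minimum degree at least $tn$ splits into bounded pieces with the same property. For $t=1-1/r$ this follows from the theorem of Hajnal and Szemerédi [8]. For other rational $t$, Komlós's theorem [11] covers all but $o(n)$ vertices by such pieces, and Shokoufandeh and Zhao [17] reduce the remainder to $O(1)$. Kühn and Osthus [13] determine the minimum degree forcing a perfect packing of any fixed graph, up to an additive constant.

An exact egalitarian guarantee tolerates neither a leftover vertex nor an additive constant. Theorem 1 shows that these errors sometimes hide a real obstruction. We borrow from [13] the strategy of splitting off large sparse sets and treating an almost disconnected remainder separately. We also use the absorption lemma of Lo and Markström [14], and linear programming duality for tilings, as in [10].

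Section 2 fixes notation and tools. Section 3 proves that small coalitions suffice for non-exceptional thresholds. Section 4 gives the algorithms. Section 5 gives the counterexamples and hardness proofs.

## 2 Preliminaries

### 2.1 Definitions, terminologies, and notation

Graphs $G=(V,E)$ are finite, undirected and unweighted, and $n=|V|$. A vertex *misses* itself and every vertex not adjacent to it. A set $S$ is a *$d$-plex* if each of its vertices misses at most $d$ vertices of $S$. Equivalently, $G[S]$ has minimum degree at least $|S|-d$. Two disjoint sets are *complete* to each other if all edges between them are present.

Put $f(k)=k/(k-1)$ and $f(\infty)=1$. A nonempty $k$-partite graph of minimum degree at least $\delta$ has at least $f(k)\delta$ vertices. Conversely, the balanced complete $k$-partite graph on any number $a\ge f(k)\delta$ of vertices has minimum degree at least $\delta$.

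We use the regularity and embedding lemmas [12] and the following results.

**Equitable coloring [8].** A graph of maximum degree less than $k$ has a proper $k$-coloring whose class sizes differ by at most one.

**Supersaturation [6].** Fix $k,a_1,\dots,a_k$. Any family of $\Omega(n^k)$ ordered $k$-cliques contains $\Omega(n^{a_1+\dots+a_k})$ products $W_1\times\dots\times W_k$ of disjoint sets with $|W_i|=a_i$. Also, an $n$-vertex graph with $o(n^{k+1})$ copies of $K_{k+1}$ has average degree at most $(1-1/k+o(1))n$.

**Absorption [14, Lemma 1.1, Proposition 2.1, Lemma 2.2].** In a $u$-uniform hypergraph on $n$ vertices, call $x,y$ *$i$-close* if there are $\Omega(n^{iu-1})$ sets $S$ of size $iu-1$ such that both $S\cup\{x\}$ and $S\cup\{y\}$ have perfect matchings. Constants here are uniform over the vertices.

- If $x$ is $i$-close to $\Omega(n)$ vertices, it is also $(i+1)$-close to them.
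- If $\Omega(n)$ vertices are $i$-close to $x$ and $1$-close to $y$, then $x,y$ are $(i+1)$-close.
- Suppose all pairs are $i$-close. For every $\varepsilon>0$ there are $\varepsilon'>0$ and, for large $n$, a set $U$ with $|U|\le\varepsilon n$ and $u\mid |U|$ that has the following property. The set $U\cup W$ has a perfect matching whenever $W\cap U=\emptyset$, $|W|\le\varepsilon'n$ and $u\mid|W|$.

### 2.2 Graph parameters

A *$w$-expression* builds a graph from single vertices, using $w$ labels. Its operations are disjoint union, relabeling a label class, and adding all edges between two label classes. The *clique-width* is the least possible $w$. Graphs of bounded treewidth have bounded clique-width [5]. For a graph of bounded clique-width, an expression with boundedly many labels can be found in polynomial time [16].

### 2.3 Fractional hedonic game

A *coalition structure* is a partition $\mathcal C$ of $V$. The utility of $v\in C\in\mathcal C$ is $|N(v)\cap C|/|C|$. The total utility in $C$ is $\mathtt{uw}(C)=2|E(C)|/|C|$.

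Given a rational threshold $t$, write
$$\beta=1-t=\frac Pq,\qquad \frac1\beta=r+\varphi,\qquad p=\varphi P=q-rP,$$
where $\gcd(P,q)=1$, $r$ is an integer and $0\le\varphi<1$. Then $\gcd(p,P)=1$. A nonempty set $S$ is *good* if it is a $\lfloor\beta|S|\rfloor$-plex. The definitions give two properties.

**Property 1.** A coalition structure has egalitarian welfare at least $t$ if and only if all its coalitions are good.

**Property 2.** $t$ is exceptional if and only if $r\ge2$, $p>0$, and $(P+p)/p=f(k)+f(l)$ for some integers $k,l\ge 2$ with $\gcd(k,l)>1$ and $(k,l)\ne(2,2),(3,3)$.

## 3 Egalitarian welfare on general graphs: Characterization

This section proves the following statement. Applied to each coalition, it gives $1\Rightarrow2$ in Theorem 1.

**Theorem 4.** *If $t$ is rational and not exceptional, every good set can be partitioned into good sets of size at most some $N(t)$.*

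Let $V$ be good. If $\varphi=0$, the complement of $G$ has maximum degree less than $\lfloor n/r\rfloor$. Equitable coloring partitions $V$ into cliques of size at least $r$. These split into cliques of sizes between $r$ and $2r-1$, which are good.

From now on let $\varphi>0$, and suppose the theorem fails. Take a sequence of graphs with good vertex sets such that the $i$-th has no partition into good sets of size at most $i$. Then $n\to\infty$, and every vertex misses at most $D=\lfloor\beta n\rfloor$ vertices. Asymptotic notation refers to this sequence, and we pass to subsequences freely. For a contradiction, it suffices to find partitions into good sets of size $O(1)$ along a subsequence.

We first split off the almost independent sets of size about $\beta n$. We then show that the rest can be tiled if certain divisibility conditions hold. Finally we arrange these conditions. Only this last step uses that $t$ is not exceptional.

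### 3.1 Decomposing the graph

Put $\zeta=\varphi\beta/(2+2/\varphi)$. Let $L$ be a large constant depending only on $t$, and let $\eta>0$ be a constant with $L\eta$ much smaller than $\zeta$.

**Lemma 1.** *Along a subsequence, $V$ has a partition into sets $Q_1,\dots,Q_j$ and $R$, and $R$ has a partition into $m$ sets called* regions*, with the following properties. Here $j\le r$, $m$ and $\gamma>0$ are constants, and $\rho=r-j$.*

- *(a) $|Q_i|=\beta n+o(n)$ and $|R|=(\rho+\varphi)\beta n+o(n)$. Regions have size $\Omega(n)$, and $m=1$ unless $\rho=1$.*
- *(b) All but $o(n)$ vertices are* typical*. A typical vertex of $Q_i$ misses $o(n)$ vertices outside $Q_i$. A typical vertex of $R$ misses $o(n)$ vertices outside $R$ and has $o(n)$ neighbors in other regions.*
- *(c) Every vertex of $Q_i$ has at most $2\eta n$ neighbors in $Q_i$ and misses at most $2\eta n$ vertices outside it. Every vertex of $R$ has $\Omega(n)$ neighbors in each $Q_i$ and, if $\rho\ge1$, at least $\zeta n$ in its own region.*
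- *(d) Every set of at least $(\beta-\gamma)n$ vertices of $R$ spans at least $\gamma n^2$ edges.*
- *(e) If $\rho\ge1$, then for each $c>0$, every split of a region into two sets of size at least $cn$ has $\Omega(n^2)$ crossing edges.*

*Proof.* Choose $j$ maximum such that, along a subsequence, there are $j$ disjoint sets $Q_i$ of size $\beta n+o(n)$, each spanning $o(n^2)$ edges. Let $R$ be the rest. Maximality gives (d).

If $\rho=0$, let $R$ be the only region. Otherwise partition $R$, along a subsequence, into as many regions of size $\Omega(n)$ as possible with $o(n^2)$ edges between them. Every vertex has at least $|R|-\beta n$ neighbors in $R$. So each region has size at least $(\rho-1+\varphi)\beta n-o(n)$. Hence $m=1$ if $\rho\ge2$, and $m\le1+1/\varphi$ if $\rho=1$. Maximality gives (e).

All but $o(n)$ vertices of $Q_i$ have $o(n)$ neighbors in $Q_i$, and therefore miss only $o(n)$ vertices outside it. Thus only $o(n^2)$ non-edges leave $Q_i$, and (b) follows by averaging. We require typical vertices of $Q_i$ also to have $o(n)$ neighbors in $Q_i$.

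Now reassign each atypical vertex. If it has at most $\eta n$ neighbors in some $Q_i$, put it there. Otherwise put it in the region where it has the most neighbors. This gives (c). Only $o(n)$ vertices move, so the other properties survive, with a smaller $\gamma$. ∎

### 3.2 Tiles

A *tile of order $s$* is an $s$-set $S\cup Y_1\cup\dots\cup Y_j$ with $S\subseteq R$ and $Y_i\subseteq Q_i$, where these sets are pairwise complete and each is a $d$-plex for $d=\lfloor\beta s\rfloor$. Every tile is good. We call $S$ its *base*.

Put $u=q-jP=\rho P+p$. A tile is *balanced* if $s=hq$ and all $|Y_i|=hP$, for an integer $h$. Its base is then an $hP$-plex of size $hu$. A *brick* is a $P$-plex of size $u$ in $R$.

**Lemma 2.** *Let $d,\sigma$ be constants with $\rho d<\sigma\le(\rho+1)d$. Let $v$ lie in a region $C$, and let $|X|\le\zeta n/2$. Then $C$ contains $\Omega(n^{\sigma-1})$ complete $(\rho+1)$-partite subgraphs through $v$, with class sizes $d,\dots,d,\sigma-\rho d$, whose other vertices are typical and outside $X$. Their vertex sets are $d$-plexes.*

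*Proof.* Greedily choose a clique $w_1,\dots,w_{\rho+1}$ of typical vertices in $C\setminus (X\cup\{v\})$, with $w_1,\dots,w_\rho$ adjacent to $v$. Each choice must be adjacent to at most $\rho$ given vertices. If $m=1$, there are at least $|R|-\rho\beta n-|X|-o(n)=\Omega(n)$ options. Otherwise $\rho=1$, and (c) gives $\Omega(n)$ options. Apply supersaturation and add $v$ to the last class. ∎

We build tiles of bounded order in two ways. Both can avoid any $o(n)$ vertices already used.

- **From a base.** Suppose $S$ has $\Omega(n)$ common neighbors in every $Q_i$. By (b) and (c), this holds whenever $S$ has at most one atypical vertex. Then sets $Y_i$ of any sizes at most $d$ can be chosen greedily from typical vertices.
- **From one set $Y_i$ of size at most $L$.** Its vertices miss at most $2L\eta n$ vertices outside $Q_i$. Choose a base of typical vertices avoiding these, by Lemma 2, and then choose the other sets greedily.

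### 3.3 Partitioning into bricks

We begin with a fractional statement. Let $\rho\ge1$ and $b=P/u$, so that $1-\rho b=\varphi b$. For an ordered $(\rho+1)$-clique $K$, let $\mu_K$ be the probability distribution with weights $b,\dots,b,\varphi b$ on its vertices.

**Lemma 3.** *Let $\theta>0$ be small, and let $\xi>0$ be sufficiently small in terms of $\theta$ and $t$. Let $\Gamma$ be a graph on $M$ vertices in which every vertex misses at most $(b+\xi)M$ vertices, and every set of at least $(b-2\theta)M$ vertices spans an edge. Then the uniform distribution on $V(\Gamma)$ is a convex combination of the $\mu_K$.*

*Proof.* By the separation theorem, it suffices to find for each $y:V(\Gamma)\to\mathbb R$ a clique $K$ whose mean $\mu_K(y)$ is at most the uniform mean $\bar y$. Sort the vertices by increasing value. For $x\in[0,1)$, write $y(x)$ for the value at position $\lfloor xM\rfloor+1$. Put $b'=b+\xi$.

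Any $i\le\rho$ vertices have a common neighbor of value at most $y(ib')$. So greedy choice gives a clique $K_0$ with
$$\mu_{K_0}(y)\le Z:=b\sum_{i=1}^{\rho}y((i-1)b')+\varphi b\,y(\rho b').$$

For $1\le i\le\rho$, build $K_i$ as follows. Choose its first $i-1$ vertices greedily. They have at least $(ib-\theta-(i-1)b')M\ge(b-2\theta)M$ common neighbors of value at most $y(ib-\theta)$. Take an edge among these as the next two vertices, and finish greedily. Define the nonnegative numbers
$$\alpha_i=y(ib-\theta)-y((i-1)b'),\qquad \Delta_i=y(ib')-y(ib-\theta).$$
Then $\mu_{K_i}(y)\le Z+\alpha_i-\varphi b\Delta_i$.

Let $\alpha=\sum\alpha_i$ and $\Delta=\sum\Delta_i$, so that $\alpha+\Delta=y(\rho b')-y(0)$. Monotonicity gives
$$\bar y\ge\sum_{i=1}^\rho\big(b'y((i-1)b')+\theta\alpha_i\big)+(1-\rho b')y(\rho b')\ge Z+\theta\alpha-\rho\xi(\alpha+\Delta).$$
Give weight $\theta/2$ to each of $K_1,\dots,K_\rho$ and the remaining weight to $K_0$. The resulting mean is at most $Z+\frac\theta2(\alpha-\varphi b\Delta)$. This is at most $\bar y$ when $\rho\xi\le\theta\varphi b/2$, so one of these cliques works. ∎

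**Lemma 4.** *Let $R'\subseteq R$ consist of typical vertices, with $|R\setminus R'|=o(n)$. If $u$ divides $|R'\cap C|$ for every region $C$, then $R'$ can be partitioned into bricks.*

*Proof.* If $\rho=0$, then $u<P$ and every $u$-set is a brick. Let $\rho\ge1$. For a region $C$, consider the hypergraph of bricks on $C'=C\cap R'$. We show that all its pairs are $i$-close for a constant $i$.

Let $F$ be the complete $(\rho+1)$-partite graph with class sizes $P,\dots,P,p+1$. Since $p+1\le P$, deleting any vertex from a copy of $F$ leaves a brick. By Lemma 2, each vertex of $C'$ lies in $\Omega(n^u)$ copies of $F$ in $C'$. By averaging, it is $1$-close to at least $2cn$ vertices, for a constant $c>0$.

Consider a split of $C'$ into two sets of size at least $cn$. It has $\Omega(n^2)$ crossing edges by (e). Each extends greedily to $\Omega(n^{\rho-1})$ cliques of size $\rho+1$ in $C'$. Supersaturation gives $\Omega(n^{u+1})$ copies of $F$ meeting both sides. Hence $\Omega(n^2)$ crossing pairs are $1$-close.

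Fix $x$, and start with the set of vertices $1$-close to it. Suppose the current set consists of vertices $i$-close to $x$ and omits at least $cn$ vertices. Then $\Omega(n)$ omitted vertices each have $\Omega(n)$ $1$-close partners in it, with constants independent of $i$. These are $(i+1)$-close to $x$, and we add them. After $O(1)$ rounds, fewer than $cn$ vertices are omitted. Every vertex now has at least $cn$ partners in the set, so one more round reaches all of $C'$.

Take an absorbing set of size at most $\varepsilon n$ in each $C'$, where $\varepsilon\ll\gamma$. Let $\varepsilon'<\varepsilon$ be such that each can absorb $\varepsilon'n$ vertices. Obtain $G^*$ from $G[R']$ by deleting these sets and all edges between regions. Each vertex of $G^*$ misses at most $\beta n+o(n)\le(b+O(\varepsilon))|V(G^*)|$ vertices.

Apply the degree form of the regularity lemma to $G^*$, with parameters much smaller than $\varepsilon'$. By this degree bound and (d), the reduced graph satisfies Lemma 3, with $\xi=O(\varepsilon)$ and with $\theta$ depending only on $\gamma$ and $t$. Let $\sum\lambda_K\mu_K$ be the resulting combination, and let $n^*$ be the number of vertices in clusters.

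For each $K$, greedily embed $\lfloor(1-\varepsilon'/2)\lambda_Kn^*/u\rfloor$ disjoint complete multipartite graphs with class sizes $P,\dots,P,p$ into the clusters of $K$. At least an $\varepsilon'/2$ fraction of each cluster stays unused throughout, so the embedding lemma always applies.

These bricks lie inside regions and leave at most $\varepsilon'n$ vertices of $G^*$ uncovered. The number uncovered in each region is divisible by $u$. The absorbing sets complete the partition. ∎

### 3.4 Correcting the sizes

**Lemma 5.** *If $t$ is not exceptional, there are $o(n)$ disjoint tiles of bounded order whose removal leaves $h'q$ vertices for some integer $h'$, with exactly $h'P$ in each $Q_i$ and a multiple of $u$ in each region.*

*Proof.* If $j=0$, then $u=q$. By Lemma 2, remove from each region $C$ a $\lfloor\beta\sigma\rfloor$-plex of large bounded size $\sigma\equiv|C|\pmod q$. From now on let $j\ge1$.

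**Step 1: the sets $Q_i$.** Put $c_i=|Q_i|-D=o(n)$. Every vertex of $Q_i$ has at least $c_i$ neighbors in $Q_i$. Call $i$ *matched* if $c_i=1$ and $G[Q_i]$ is a perfect matching. Fix a large $h_0$ depending only on $t$; we may assume $L\ge2(h_0+2)q$. We plan the following tiles.

- One tile has order $s_0\equiv n\pmod{2q}$, where $2h_0q\le s_0<2(h_0+1)q$. With $d_0=\lfloor\beta s_0\rfloor$, it takes $d_0+1$ vertices from each matched $Q_i$ and $d_0$ from each other $Q_i$.
- For each unmatched $i$, there are $|c_i|$ tiles of order $2h_0q$. Each takes $2h_0P+\operatorname{sign}(c_i)$ vertices from $Q_i$ and $2h_0P$ from every other $Q_{i'}$.

Removing these leaves $h'q$ vertices for some $h'$. Their parameters $d$ sum to $D-h'P$, so each $Q_i$ keeps $h'P$ vertices and $R$ keeps $h'u$. Removing further balanced tiles preserves these proportions.

The planned bases have sizes $(\rho+\varphi)d+O(1)$, with error independent of $h_0$. So Lemma 2 supplies them. A $(d+1)$-set is a $d$-plex exactly when it has no isolated vertex, and we must find such sets $Y_i$.

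Let $i$ be unmatched with $c_i>0$. We need $c_i$ disjoint sets of odd size at most $L$. Form each from a three-vertex path and some disjoint edges. At any time, the used vertices meet at most $Lc_i\cdot2\eta n\le c_i|Q_i|/10$ edges of $G[Q_i]$. So the unused vertices span at least $0.4c_i|Q_i|$ edges. This supplies an edge, and also a three-vertex path if $c_i\ge2$. If $c_i=1$, only one path is needed. It exists because $i$ is unmatched, and we choose it first. We reserve all these sets before building any tile.

If $i$ is matched, then $D+1=|Q_i|$ is even. Since $D-d_0=\beta(n-s_0)$ is even, so is $d_0+1$. We can therefore form $Y_i$ greedily from matching edges with typical ends, as only $o(n)$ of the edges are unsuitable.

Thus the plan can be carried out with all bases in any one region. This finishes the case $m=1$.

**Step 2: the regions.** Let $m\ge2$. Then $\rho=1$, $r\ge2$ and $u=P+p$. A *balanced base* is a set of $hu$ vertices of $R$ with minimum degree at least $hp$. Unless stated otherwise, all planned bases go into one region $B$. It suffices to make the remaining size of every other region divisible by $u$, since that of $B$ then follows. We do so with $O(1)$ bases that meet two regions, chosen before the other bases.

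The graph $G[R]$ has minimum degree at least
$$\delta_0:=|R|-D=(p/u)|R|+o(n).$$
Pass to a subsequence on which all clique densities in all regions converge. Let $k(C)\in\{2,3,\dots,\infty\}$ be the supremum of those $k$ for which $C$ has $\Omega(n^k)$ cliques of size $k$. Supersaturation gives $|C|\ge f(k(C))\delta_0-o(n)$, and hence
$$\sum_C f(k(C))\le u/p.\tag{1}$$
It also gives the following fact.

$(\ast)$ For finite $2\le k\le k(C)$ and constants $a\ge f(k)\delta$, the region $C$ contains $a$ typical vertices inducing minimum degree at least $\delta$. They can avoid any $o(n)$ given vertices.

*Case 1: $m\ge3$, or (1) is strict.* For each region $A\ne B$, choose finite $k\le k(A)$ and $l\le k(B)$ with $f(k)+f(l)<u/p$. For a large constant $h$, there is an integer $a\equiv|A|\pmod u$ with $f(k)hp\le a\le hu-f(l)hp$. By $(\ast)$, some balanced base has $a$ vertices in $A$ and the rest in $B$. Remove a tile with this base.

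In the remaining cases there are two regions $A,B$, and $k=k(A)\le l=k(B)$ satisfy $f(k)+f(l)=u/p$.

*Case 2: $k,l$ are finite and coprime.* Taking $h=k-1$ in $(\ast)$ gives balanced bases with $kp$ vertices in $A$. We have
$$u(k-1)(l-1)=p(2kl-k-l).\tag{2}$$
Since $\gcd(p,u)=1$, any prime dividing both $k$ and $u$ would divide $l$. So $kp$ is coprime to $u$, and fewer than $u$ such tiles suffice.

We now use that $t$ is not exceptional. The pair $(\infty,\infty)$ is impossible because $u/p>2$. A pair $(k,\infty)$ with $k\ge3$ is excluded by Property 2, because $f(k)+1=2f(2k-1)$. This leaves
$$(k,l,u)\in\{(2,2,4),\ (3,3,3),\ (2,\infty,3)\},\qquad p=1.$$
If $u=4$, an edge of typical vertices in $A$ together with one in $B$ is a brick. So in that case it suffices to correct $|A|$ modulo $2$.

*Case 3: $|R|>u\delta_0$.* A planned base of size $\sigma$ and parameter $d$ needs minimum degree $\delta=\sigma-d$. The numbers $\sigma-u\delta$ sum to $|R|-u\delta_0$ over the plan. So some planned base has $\sigma\ge u\delta+1$. We use $(\ast)$ to put $a$ of its vertices in $A$ and the others in $B$.

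If $u=4$, both $a=2\delta$ and $a=2\delta+1$ work. If $u=3$, then $P=2$. Before reserving any sets, we may then increase this tile's order by $q$ or $2q$. Each increase by $q$ adds $1$ to $\delta$, and preserves $\sigma-3\delta$ and all parities in Step 1.

- For $(3,3)$, even $\delta$ permits $a=3\delta/2$ and $a=3\delta/2+1$, while odd $\delta$ permits $a=(3\delta+1)/2$. These give all residues modulo $3$.
- For $(2,\infty)$, take $a=2\delta$ and choose $\delta$ modulo $3$.

This base may have to avoid the $2L\eta n$ vertices missed by a reserved set. Equality in (1) implies that a typical vertex of $C$ misses at most $|C|/k(C)+o(n)$ vertices of $C$. The cliques needed for $(\ast)$ can therefore still be found greedily.

From now on $|R|\le u\delta_0$.

*Case 4: a typical vertex has a neighbor in the other region.* Attach typical leaves to the two ends of this edge, within their own regions. This gives a brick with any number from $1$ to $u-1$ of vertices in $A$. It has at most one atypical vertex, so it extends to a tile.

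In the last two cases, every typical vertex of $R$ has at least $\delta_0$ neighbors in its own region.

*Case 5: $k=l\in\{2,3\}$.* Assume $|A|\le|B|$. Then $e=k\delta_0-(k-1)|A|$ is nonnegative, and $e\equiv|A|\pmod k$. Every $k$-clique of typical vertices in $A$ has at least $|A|-k(|A|-\delta_0)=e$ common neighbors in $A$.

We claim that $A$ contains $e\bmod k$ disjoint copies of $K_{k+1}$, each with at most one atypical vertex. This is immediate unless $k=3$ and two copies are needed. In that event, take six disjoint typical triangles and mark two common neighbors of each. At most $12$ of the $15$ pairs of triangles have one member containing a marked neighbor of the other. Extend a remaining pair by distinct marked neighbors.

By $(\ast)$, add to each copy five vertices of $B$ with minimum degree at least $k$. This gives a balanced base with $h=k$. It has $k+1\equiv1\pmod k$ vertices in $A$, so these bases correct $|A|$ modulo $k$.

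*Case 6: $(k,l)=(2,\infty)$.* Here $|B|\ge\delta_0+1$, so $|A|\le2\delta_0-1$. We find a $5$-set $X'$ and a $6$-set $Y'$ in $A$ such that

- $X'$ is complete to $Y'$;
- $Y'$ contains a spanning star or a perfect matching;
- $X'\cup Y'$ has $\Omega(n)$ common neighbors in every $Q_i$.

Take a $K_{\kappa,\kappa}$ of typical vertices in $A$, with sides $X,Y$ and $\kappa$ a large constant. For $z\in A$, put $x(z)=|N(z)\cap(X\cup Y)|-\kappa$. Then $z$ has at least $x(z)$ neighbors on each side, and
$$\sum_{z\in A} x(z)\ge2\kappa\delta_0-\kappa|A|\ge\kappa.$$
If some $x(z)\ge5$, let $X'$ be five neighbors of $z$ in $X$, and let $Y'$ be $z$ with five of its neighbors in $Y$.

Otherwise at least $\kappa/4$ vertices have $x(z)\ge1$. By symmetry, at least $\kappa/8$ of them have more than $\kappa/2$ neighbors in $X$, and each has a neighbor $y_z\in Y$. Their neighborhoods define subsets of $X\times Q_1\times\dots\times Q_j$ of density at least some $c>0$, independent of $\kappa$. By convexity, for large $\kappa$ some $24$ of these subsets have an intersection of density at least $c^{24}/2$. The corresponding $24$ vertices have a set $X'$ of five common neighbors in $X$, and $\Omega(n)$ common neighbors in each $Q_i$. Either their edges $zy_z$ include three disjoint ones, or they are covered by four vertices and so include a star with five leaves. This gives $Y'$.

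The set $X'\cup Y'$ has $11$ vertices and minimum degree at least $6$. Three vertices of $X'$ and four suitable vertices of $Y'$ give $7$ vertices of minimum degree at least $4$. Adding a typical $K_7$ or $K_5$ from $B$, respectively, gives a balanced base. As $11\equiv2$ and $7\equiv1\pmod3$, either nonzero residue can be corrected. ∎

### 3.5 Proof of Theorem 4

Remove the tiles of Lemma 5. Cover each remaining atypical vertex by a balanced tile of order $q$ whose base lies in one region. For a vertex of $R$, start from a brick through it given by Lemma 2. For a vertex of $Q_i$, start from a $P$-set containing it. In total $o(n)$ vertices are removed, and the conclusions of Lemma 5 still hold.

By Lemma 4, the rest of $R$ splits into $h''$ bricks, and each $Q_i$ has $h''P$ vertices left. For $i=1,\dots,j$, we add $P$ vertices of $Q_i$ to each partial tile, complete to it. All vertices are now typical. So each partial tile is compatible with all but $o(n)$ vertices of $Q_i$, and each such vertex is compatible with all but $o(n)$ partial tiles. Hall's theorem, applied with $P$ copies of each partial tile, gives the assignment.

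We have partitioned $V$ into good sets of bounded size, a contradiction. ∎

## 4 Graphs of bounded clique-width: Algorithm

Once coalition sizes are bounded, the standard method of counting types applies.

**Lemma 6.** *Fix $w$ and $N$. On graphs of clique-width at most $w$, either welfare measure can be maximized in polynomial time over the coalition structures with all coalitions of size at most $N$.*

*Proof.* Compute an expression with boundedly many labels. At each node, the *type* of a set of at most $N$ vertices is the isomorphism type of its labeled induced subgraph. There are $O(1)$ types. Store every vector of type counts realized by a partition of the current graph, together with one witness. There are $n^{O(1)}$ vectors.

*Leaf node:* There is one partition.

*Relabeling or edge-adding node:* The old type of a part determines its new type.

*Union node:* Each part comes from one child, or is the disjoint union of one part from each child. Enumerate the two vectors and the number of merges for each pair of types. There are $n^{O(1)}$ choices.

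At the root, the vector determines both welfare measures. ∎

*Proof of Theorem 2(1).* Apply Lemma 6 with the bound $N(t)$ of Theorem 4. ∎

*Proof of the approximation schemes in Theorem 3.* Fix $0<\varepsilon<1/3$. Components can be treated separately, so let $G$ be connected with $n\ge2$.

For egalitarian welfare, run the polynomial-time star algorithm of Ma et al. [15, Lemma 2]. If its largest star has $\ell$ leaves, its welfare is at least $1/(\ell+1)$, and for $\ell\ge3$ the optimum is below $1/\ell$. So we are done if $\ell\ge1/\varepsilon$. Otherwise the optimum is at least $\varepsilon/2$.

The numbers $f(k)+f(l)$ form a set with countable closure, so the exceptional thresholds are nowhere dense. Fix finitely many non-exceptional rational thresholds that together meet $[(1-\varepsilon)x,x]$ for every $x\in[\varepsilon/2,1]$. Apply Lemma 6 with the largest of their bounds $N(t)$.

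For utilitarian welfare, put $N=\lceil1/\varepsilon\rceil$. Split each optimal coalition $C$ of size at least $2N$ uniformly at random into parts with prescribed sizes in $[N,2N)$. A part of size $a$ has expected welfare $\mathtt{uw}(C)(a-1)/(|C|-1)$. The expected total is thus at least $(1-\varepsilon)\mathtt{uw}(C)$. Apply Lemma 6 with the bound $2N$. ∎

## 5 Graphs of bounded clique-width: Hardness

### 5.1 Egalitarian welfare

Let $t$ be exceptional, with $k,l$ as in Property 2. Put $u=P+p$, so that (2) holds.

The number $f(k)+f(l)$ is an integer only for $(2,2)$ and $(3,3)$, so $p\ge2$. By (2), $p$ divides $(k-1)(l-1)$. After possibly exchanging $k$ and $l$, we have
$$g:=\gcd(p,k-1)\ge2.$$
Fix a prime $\pi$ dividing $k$ and $l$. Then $\pi\nmid g$, and $\pi\mid u$ by (2).

Call a large integer $s$ *admissible* if $(k-1)s+g=h_sp$ for an integer $h_s$. Such integers exist by the definition of $g$, and adding $p$ preserves admissibility. For admissible $s$ we define two graphs.

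**The graph $A_s$.** Take the complete $k$-partite graph with class sizes $s+g,s,\dots,s$. Inside the first class, place a Harary graph of degree $g$. This is the $\lfloor g/2\rfloor$-th power of a cycle, with near-diameters added if $g$ is odd. Its treewidth is bounded in terms of $g$. All its degrees are $g$, except possibly one degree $g+1$. At least two cycle edges leave any nonempty proper subset, so *every nonempty proper induced subgraph of it has minimum degree less than $g$*.

**The graph $B_s$.** Take the balanced complete $l$-partite graph of order
$$|B_s|=h_su-|A_s|=f(l)h_sp+\frac g{k-1}.\tag{3}$$

Both graphs have minimum degree at least $h_sp$.

An *item* of size $s$ consists of $A_s$ and $r-1$ independent sets of size $h_sP$, called its *guard classes*. These $r$ sets are pairwise complete. A *bin* is a complete $l$-partite graph. An *assembly* is a disjoint union of items of sizes $s_1,s_2,\dots$ and bins of total order $\sum_i|B_{s_i}|$, with all edges added between guard vertices and bin vertices.

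For fixed $t$, assemblies have bounded clique-width. Indeed, build each item and each bin separately, ending with one label for guards, one for the graphs $A_s$, and one for bins. Then take their union and join the guard label to the bin label.

Let $H_s$ be the assembly with one item of size $s$ and the single bin $B_s$. It has $h_sq$ vertices, and each misses at most $h_sP$. So its vertex set is good.

**Lemma 7.** *In any partition of an assembly into good sets, each $A_{s_i}$ lies in one coalition. This coalition has size $h_{s_i}q$, meets no other $A_{s_{i'}}$, and has exactly $|B_{s_i}|$ bin vertices, all from one bin.*

*Proof.* For $1\le a\le r-1$, the $a$-th guard classes of all items form an independent set $Q^a$ of size exactly $\beta n$. A good set $S$ has at most $\beta|S|$ vertices in $Q^a$. Summing over the partition forces equality for every coalition. Hence $|S|=hq$ for an integer $h$, and $S\cap Q^1$ is nonempty and complete to $S\setminus Q^1$. In particular, $S$ meets at most one $A_{s_i}$. Its $hu$ non-guard vertices induce minimum degree at least $\delta=hp$.

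Fix an item of size $s$. Since $\pi\nmid|A_s|=ks+g$, some coalition $S$ has $a=|S\cap A_s|$ not divisible by $\pi$. As $\pi\mid u$, the set $S$ meets a bin. Every bin it meets contributes at least $f(l)\delta$ vertices. Thus $a\le hu-f(l)\delta=f(k)\delta$, that is,
$$e:=k\delta-(k-1)a\ge0.$$
The integer $e$ is divisible by $g$. It is nonzero because $e\equiv a\pmod\pi$. So $e\ge g$.

Let $a_1,\dots,a_k$ count the vertices of $S$ in the classes of $A_s$. Let $g'$ be the minimum degree of the Harary graph restricted to $S$, or $0$ if $a_1=0$. The degree condition gives
$$\delta\le a-a_1+g',\qquad \delta\le a-a_i\quad(2\le i\le k).$$
These also hold for empty classes, since $a>\delta$. Summing them yields $e\le g'\le g$, so all of them are equalities.

From $g'=g$ we get $a_1=s+g$. Then $a-\delta=s$, and $a_i=s$ for $i\ge2$. Therefore $A_s\subseteq S$ and $h=h_s$. The coalition has $|B_s|$ bin vertices. By (3), this is less than $2f(l)\delta$, so they lie in one bin. ∎

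*Proof of $2\Rightarrow1$ in Theorem 1.* Let $t$ be exceptional. By Lemma 7, the only coalition structure of $H_s$ with egalitarian welfare at least $t$ is the grand coalition. These graphs are arbitrarily large. ∎

*Proof of Theorem 2(2).* Membership in NP is clear. We reduce from 3-Partition, which is strongly NP-complete [7]. The input consists of integers $x_1,\dots,x_{3m}$ with $T/4<x_i<T/2$ and sum $mT$. The question is whether they split into triples of sum $T$.

Fix an admissible $s_0$, and create items of sizes $s_i=s_0+p(l-1)x_i$. By (3), $B_{s_i}$ is obtained from $B_{s_0}$ by adding $(k-1)px_i$ vertices to every class. Create $m$ bins, each obtained from $B_{s_0}$ by tripling every class and then adding $(k-1)pT$ vertices to it. This defines an assembly of polynomial size.

Given triples of sum $T$, split each bin into the three corresponding graphs $B_{s_i}$. This partitions the assembly into copies of the graphs $H_{s_i}$, whose vertex sets are good.

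Conversely, given a partition into good sets, Lemma 7 assigns each item to a bin, where it occupies $|B_{s_i}|$ vertices. The totals agree, so every bin is filled exactly. The set $I$ of items assigned to a bin therefore satisfies
$$|I|\,|B_{s_0}|+l(k-1)p\sum_{i\in I}x_i=3|B_{s_0}|+l(k-1)pT.$$
If $|I|\ge4$, both terms on the left exceed their counterparts. If $|I|\le2$, both are smaller. So $|I|=3$ and $\sum_{i\in I}x_i=T$. ∎

Taking $t=5/8$ proves the egalitarian hardness in Theorem 3.

### 5.2 Utilitarian welfare

We finish Theorem 3 by proving NP-hardness for clique-width at most $6$. The argument uses a multipartite form of a bound that Bazgan, Casel and Cazals [3] proved for bipartite graphs.

*Proof.* We reduce from Numerical 3-Dimensional Matching, which is strongly NP-complete [7]. The input is three families of $m$ positive integers with total $mT$. The question is whether they split into triples of sum $T$ with one member from each family.

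Represent each number $x$ by a star with $x$ leaves. Join its center to all vertices of the other two families. Two labels per family suffice to build this graph. It is 4-partite, with three classes of centers and one class of leaves. Let $N_1,\dots,N_4$ be the class sizes, and let $n_i(C)$ count the vertices of class $i$ in a coalition $C$. By the Cauchy–Schwarz inequality,
$$\sum_C\mathtt{uw}(C)\le\sum_C\Big(|C|-\sum_i\frac{n_i(C)^2}{|C|}\Big)\le n-\sum_i\frac{N_i^2}{n}.$$
Equality holds exactly when every coalition is complete 4-partite, with $h$ centers from each family and $hT$ leaves for some $h$.

A leaf is adjacent to only one center of its own family. So equality forces $h=1$ and puts every leaf in the coalition of its center. Conversely, any three whole stars from distinct families with $T$ leaves in total form such a coalition. The bound is therefore attained if and only if the required triples exist. ∎

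## References

1. H. Aziz, F. Brandl, F. Brandt, P. Harrenstein, M. Olsen, D. Peters. Fractional hedonic games. *ACM Trans. Econ. Comput.* 7 (2019).
2. H. Aziz, S. Gaspers, J. Gudmundsson, J. Mestre, H. Täubig. Welfare maximization in fractional hedonic games. *IJCAI* (2015).
3. C. Bazgan, K. Casel, P. Cazals. Dense graph partitioning on sparse and dense graphs. *SWAT* (2022). arXiv:2107.13282.
4. N. Bojikian, S. Kratsch. Tight bounds for clique-packing parameterized by clique-width. arXiv:2606.31873.
5. B. Courcelle, S. Olariu. Upper bounds to the clique width of graphs. *Discrete Appl. Math.* 101 (2000).
6. P. Erdős, M. Simonovits. Supersaturated graphs and hypergraphs. *Combinatorica* 3 (1983).
7. M. R. Garey, D. S. Johnson. *Computers and Intractability*. Freeman (1979).
8. A. Hajnal, E. Szemerédi. Proof of a conjecture of P. Erdős. In *Combinatorial Theory and Its Applications II* (1970).
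9. T. Hanaka, A. Ikeyama, H. Ono. Maximizing utilitarian and egalitarian welfare of fractional hedonic games on tree-like graphs. arXiv:2310.05139.
10. J. Hladký, P. Hu, D. Piguet. Komlós's tiling theorem via graphon covers. *J. Graph Theory* 90 (2019).
11. J. Komlós. Tiling Turán theorems. *Combinatorica* 20 (2000).
12. J. Komlós, M. Simonovits. Szemerédi's regularity lemma and its applications in graph theory. In *Combinatorics, Paul Erdős is Eighty*, Vol. 2 (1996).
13. D. Kühn, D. Osthus. The minimum degree threshold for perfect graph packings. *Combinatorica* 29 (2009). arXiv:math/0603665.
14. A. Lo, K. Markström. $F$-factors in hypergraphs via absorption. *Graphs Combin.* 31 (2015). arXiv:1105.3411.
15. J. Ma, M. Hu, Y. Chen, G. Lin, A. Zhang. Approximation algorithms for social welfare maximization in fractional hedonic games. arXiv:2612.43830.
16. S. Oum, P. Seymour. Approximating clique-width and branch-width. *J. Combin. Theory Ser. B* 96 (2006).
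17. A. Shokoufandeh, Y. Zhao. Proof of a tiling conjecture of Komlós. *Random Structures Algorithms* 23 (2003).
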